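# The Price of Transitivity in Feature Sensitive Curve Registration

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** A method of registering pairs of curves is transitive if aligning two data sets through any third one gives the same result as aligning them directly. We determine what this property costs when the common mean function has roughness exponent $H\in(0,1)$, the time transformation is twice differentiable, and each data set has $n$ noisy observations. Among transitive methods with bounded slope, the minimax rate is exactly $n^{-4/(5+5H)}$. It is attained by landmarks chosen with the help of a shared random seed, and without a seed no such method can improve on $n^{-1/2}$. A symmetric but intransitive method attains every exponent below $6/(5+10H)$, and beats every transitive method, whatever its slope, by a power of $n$.

## 1. Introduction

Suppose that several noisy records of one variable are available, each dated on its own distorted time scale. Registration is the estimation of the transformations that link these scales. Ice cores are a standard example: they are few and long, and their common signal has many sharp features. When a third core is drilled, one would like its alignments with the first two to agree with the alignment already found between those two. A method with this property is called *transitive*.

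Bhaumik, Srivastava and Sengupta (2015, 2017) register two such records by maximizing a kernel measure of agreement over pairs of observations, one from each record. They argue that this uses the data more fully than a list of landmarks does, and they study its consistency. They also point out two drawbacks. The answer may change when the records are interchanged, and with more than two records it may be necessary to select a reference. We ask whether a method can be free of these drawbacks and still make full use of sharp features.

Transitive methods are common. Interpolation between landmarks found in each curve separately is one (Kneip and Gasser, 1992). Others equalize the area under the curves (Liu and Müller, 2004) or their local variation (Chakraborty and Panaretos, 2021). Methods that compare the two curves in order to match their landmarks, such as that of Bigot (2006), need not be transitive. In image registration, transitivity serves as a criterion of quality (Christensen and Johnson, 2003) and as a design goal (Škrinjar, Bistoquet and Tagare, 2008).

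Roughness is known to help in estimating a single shift. Arias-Castro and Zheng (2020) show this for a known template with jumps, and Koike (2016) finds the rate $n^{-3/4}$ for a small lag between noisy Brownian motions. There is also work on putting each object separately into a standard position. Dym, Lawrence and Siegel (2024) show that this often cannot be done continuously, and Boyle et al. (2022) study it for shifts of noiseless strings under a limit on queries. We know of no earlier result on the effect of transitivity on rates of estimation.

In Section 2, we define transitive rules and construct two landmark rules, one symmetric and one transitive. Section 3 gives their rates and three lower bounds, which show that transitivity costs a power of the sample size for every $H<1$. The rates are compared in Section 4, and Section 5 discusses their scope. Proofs are in the Appendix.

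## 2. Model and Methodology

A *record* is a list $D=((t_i,Y_i))_{i\le n}$. Let $P_\mu$ be its law when the $t_i$ are independent and uniform on $[0,1]$ and $Y_i=\mu(t_i)+\epsilon_i$. We observe independent records
$$D\sim P_m,\qquad \tilde D\sim P_{m\circ g_0},\tag{1}$$
where the mean function $m$ and the time transformation $g_0$ are unknown. A tilde always refers to the second record.

A *rule* measurably assigns to each pair of records an increasing homeomorphism $\hat g=\hat g_{D\tilde D}$ of $[0,1]$. It may use a *seed*, that is, random numbers drawn once, independently of the data, and used for all records. A rule is *symmetric* if $\hat g_{\tilde DD}=\hat g_{D\tilde D}^{-1}$. It has *bounded slope* if all its outputs are $\Lambda$-Lipschitz for some $\Lambda$ not depending on $n$. Bounded slope is also the example of a search class given by Bhaumik et al. (2015).

A rule is *transitive* if, for every seed and all records,
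$$\hat g_{D_1D_2}\circ\hat g_{D_2D_3}=\hat g_{D_1D_3}.$$
Fixing any record $D_*$ and putting $\phi_D=\hat g_{D_*D}$, we see that this is equivalent to a representation
$$\hat g_{D\tilde D}=\phi_D^{-1}\circ\phi_{\tilde D}.\tag{2}$$
We call $\phi_D$ the *clock* of $D$. Under bounded slope, both $\phi_D$ and $\phi_D^{-1}$ are $\Lambda$-Lipschitz.

We now construct the two rules. Fix $\gamma\in[1/4,2/3)$ and an even $C^\infty$ probability density $\psi$ supported in $[-1,1]$. Let $\tau,\rho,b_0$ be small constants and $B$ a large one. Put
$$\nu=3+2H-2\gamma(1-H),\qquad R=b_0^{-1/40},$$
$$b_k=2^{-k}b_0,\qquad d_k=b_k^{-\gamma},\qquad h_k=\frac{b_k}{Rd_k},\qquad s_k=\rho h_k^H .$$
Let $k_*$ be the largest $k$ with $nb_k^\nu\ge B$. Split each record, by index, into disjoint blocks. Step 0 uses one block of size $\lfloor n/2\rfloor$. Step $k=1,\dots,k_*$ uses two blocks of size $n_k=\lfloor n/\{8(k_*-k+1)^2\}\rfloor$.

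**Step 0.** Estimate the mean of the record by linearly interpolating the averages over $\lceil n^{1/3}\rceil$ equal bins. Let $\kappa=b_0^{1.012H}$, and let the seed supply $y_0$ uniform on $[0,\kappa]$. The first *crossing time* of a continuous function is the first time it meets the grid $y_0+\kappa\mathbb Z$. Each later one is the first time it has moved by $\kappa$ since the preceding one. The initial landmarks are the crossing times of the estimate, with the first replaced by 0 and the last by 1. If they do not form a partition with all gaps in $[2b_0/R,\,b_0/2]$, use a fixed partition that does.

**Step $k$.** Insert the midpoints of all gaps. For each interior point $c$ of the new partition, let $\ell$ be the distance to its nearest neighbour. Put $h=\ell/d_k$ and $N=\lfloor\rho d_k/\tau\rfloor$. If the record has mean $\mu$, its *feature vector* $x(z)\in\mathbb R^N$ near $c$ is
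$$x_i(z)=\int\mu\big(c+h(i\tau+y)\big)\psi(y-z)\,dy,\qquad |z|\le1 .$$
A block gives unbiased estimates of $x(0)$ and $x'(0)$ through
$$\hat x_i(z)=\frac1{n_kh}\sum_{(t,Y)\text{ in the block}}Y\,\psi\Big(\frac{t-c}h-i\tau-z\Big).$$
Using the first block, stack the pairs $(\hat x(0),\hat x'(0))$ over all $c$ into a vector $Z$. Convert $Z$, as described below, into a vector of *templates*, with one pair $(U,V)$ for each $c$. Compute $\hat x(0)$ afresh from the second block, and move $c$ to $c+hz$, where
$$z=\langle U-\hat x(0),V\rangle/|V|^2,\tag{3}$$
truncated to $[-1,1]$. Take $z=0$ if $V=0$.

After step $k_*$, let $\phi$ be the piecewise linear map that sends the landmarks to equally spaced points of $[0,1]$, and put $\hat g=\phi^{-1}\circ\tilde\phi$. The two rules differ in their templates.

**The paired rule** gives both records the templates $(Z+\tilde Z)/2$. It returns the identity if their numbers of initial landmarks differ. This rule is symmetric.

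**The seeded rule** takes $\gamma=1/4$ and gives each record the templates $\mathcal R(Z)$. Here the seed supplies, independently for each step and each dimension, a random map $\mathcal R$ such that for all fixed vectors $y,\tilde y$,
$$\mathcal R(y)\sim N(y,s_k^2I),\qquad P\{\mathcal R(y)\ne\mathcal R(\tilde y)\}\le|y-\tilde y|/s_k.\tag{4}$$
Such maps come from correlated sampling, an idea used by Kleinberg and Tardos (2002), among others. Precisely, all densities on a Euclidean space can be sampled from one Poisson process so that any two at total variation distance $v$ give different samples with probability at most $2v/(1+v)$ (Angel and Spinka, 2019, Proposition 4). The seeded rule processes each record alone, so it is transitive.

## 3. Rates of convergence

Fix $H\in(0,1)$ and $L\ge L_0$, where $L_0\ge2$ depends only on $H$ and is specified in Lemma A.4. The following assumptions hold throughout.

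**Assumption 1.** The errors are independent $N(0,\sigma^2)$ variables with $\sigma>0$, independent of the time points.

**Assumption 2.** The function $g_0$ belongs to the class $\mathbb G$ of increasing $C^2$ bijections of $[0,1]$ with $1/L\le g'\le L$ and $|g''|\le L$.

**Assumption 3.** The function $m$ belongs to the class $\mathbb M$ of functions satisfying $|m|\le L$, $|m(t)-m(s)|\le L|t-s|^{0.99H}$, and
$$L^{-1}\ell u^{2H}\le\int_a^{a+\ell-u}\{m(t+u)-m(t)\}^2dt\le L\ell u^{2H}\tag{5}$$
whenever $[a,a+\ell]\subset[0,1]$ and $0<u\le\ell^{1.01}/L$.

Thus $m$ has features everywhere, and its increments at lag $u$ are of order $u^H$. Almost every path of fractional Brownian motion with Hurst index $H$ satisfies Assumption 3 for some $L$, by the proof of Lemma A.4. The assumption replaces the finite level set condition of Bhaumik et al. (2015).

Let $\|\cdot\|$ be the norm of $L^2[0,1]$. We measure a rule by the accuracy that it guarantees with probability $1-p$:
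$$\mathcal E_n(p)=\inf\Big\{\delta:\ \sup_{m\in\mathbb M,\ g_0\in\mathbb G}P\big(\|\hat g-g_0\|>\delta\big)\le p\Big\}.$$
The probability includes the seed. The bounds below hold for all large $n$, with positive constants $c,C$ not depending on $n$. The first one is a benchmark.

**Theorem 3.1.** *For every $p\in(0,1)$ and $a<6/(5+10H)$, the paired rule can be tuned so that it has bounded slope and $\mathcal E_n(p)\le Cn^{-a}$.*

The next two theorems form our main result. Together they give the minimax rate under transitivity and bounded slope.

**Theorem 3.2.** *For every $p\in(0,1)$, the seeded rule can be tuned so that it has bounded slope and*
$$\mathcal E_n(p)\le Cn^{-4/(5+5H)}.$$

**Theorem 3.3.** *For every $p\in(0,1)$, every transitive rule with bounded slope satisfies*
$$\mathcal E_n(p)\ge cn^{-4/(5+5H)},$$
*where $c$ depends only on $H,\sigma,\Lambda$ and $p$.*

The proof of Theorem 3.3 shows where the loss occurs. After averaging over a Gaussian prior on $m$, the score for a local shift splits into two terms. One is linear in the errors of the second record and comes from the coarse features. The other comes from the fine features and is a double sum over pairs of observations, one from each record, like the criterion of Bhaumik et al. This double sum is a bilinear form of high rank. Its covariance with a product of statistics of the separate records is controlled by its operator norm, which is small.

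A polynomial loss remains when the clocks are completely unrestricted.

**Theorem 3.4.** *Every transitive rule satisfies $\mathcal E_n(1/50)\ge c\,(n\log^2n)^{-2/(2+3H)}$.*

Finally, the seed in Theorem 3.2 cannot be removed when $H<3/5$.

**Theorem 3.5.** *Every transitive rule that has bounded slope and uses no seed satisfies $\mathcal E_n(1/5)\ge cn^{-1/2}$. If the error is measured in the supremum norm, the slope condition can be dropped.*

## 4. Comparison of performance

Table 1 lists the exponents $a$ in the rate $n^{-a}$, ignoring factors $n^{o(1)}$ in the last two rows.

**Table 1.** Best exponent for each class of rules.

| Class of rules | Exponent | $H\to0$ | $H=1/4$ | $H=1/2$ |
|---|---|---|---|---|
| Transitive, bounded slope, no seed | at most $1/2$ | $1/2$ | $1/2$ | $1/2$ |
| Transitive, bounded slope | exactly $4/(5+5H)$ | $4/5$ | $16/25$ | $8/15$ |
| Transitive | at most $2/(2+3H)$ | $1$ | $8/11$ | $4/7$ |
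| Symmetric, bounded slope | at least $6/(5+10H)$ | $6/5$ | $4/5$ | $3/5$ |

For every $H<1$,
$$\frac25<\frac4{5+5H}<\frac2{2+3H}<\frac6{5+10H}.$$
The last three quantities tend to $2/5$, the usual exponent for a twice differentiable function, as $H\to1$. So sharp features do help transitive rules, but they help direct comparison of the records more. For $H<1/10$, the paired rule can have an error of smaller order than the mean sampling interval $1/n$. No transitive rule achieves this for any $H$.

## 5. Discussion

The two drawbacks noted by Bhaumik et al. are of different kinds. Symmetry is compatible with the fast rate of Theorem 3.1. Independence of the reference is not, and any method attaining that rate must give it up.

A fixed collection of records can always be made mutually consistent by registering all of them to one member. The map between two records then depends on a third, and may change when the reference changes. Our lower bounds apply when that map is required to depend only on the two records. They include registration of every record to a fixed external curve.

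The exact rate is established only under bounded slope. For unrestricted clocks we know that the best exponent lies between $4/(5+5H)$ and $2/(2+3H)$. For rules without a seed we have only lower bounds. We do not determine the rate of the kernel matching estimator itself.

Our two rules are theoretical constructions. They assume known $H$ and $L$, uniform sampling and common endpoints, and we make no claim that (4) can be implemented efficiently. Their analysis uses only that the errors have mean zero and finite moments of all orders.

## References

Angel, O. and Spinka, Y. (2019). Pairwise optimal coupling of multiple random variables. arXiv:1903.00632.

Arias-Castro, E. and Zheng, L. (2020). Template matching and change point detection by M-estimation. arXiv:2009.04072.

Bhaumik, D., Srivastava, R. and Sengupta, D. (2015). Feature sensitive and automated curve registration. arXiv:1508.05652.

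Bhaumik, D., Srivastava, R. and Sengupta, D. (2017). Feature sensitive curve registration by kernel matching. arXiv:1704.03127.

Bigot, J. (2006). Landmark-based registration of curves via the continuous wavelet transform. *J. Comput. Graph. Statist.* 15, 542–564.

Boyle, E., Dinur, I., Gilboa, N., Ishai, Y., Keller, N. and Klein, O. (2022). Locality-preserving hashing for shifts with connections to cryptography. *Proc. ITCS 2022*.

Chakraborty, A. and Panaretos, V. M. (2021). Functional registration and local variations: identifiability, rank, and tuning. *Bernoulli* 27, 1103–1130.

Christensen, G. E. and Johnson, H. J. (2003). Invertibility and transitivity analysis for nonrigid image registration. *J. Electron. Imaging* 12, 106–117.

Dym, N., Lawrence, H. and Siegel, J. W. (2024). Equivariant frames and the impossibility of continuous canonicalization. arXiv:2402.16077.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

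Kleinberg, J. and Tardos, É. (2002). Approximation algorithms for classification problems with pairwise relationships. *J. ACM* 49, 616–639.

Kneip, A. and Gasser, T. (1992). Statistical tools to analyze data representing a sample of curves. *Ann. Statist.* 20, 1266–1305.

Koike, Y. (2016). On the asymptotic structure of Brownian motions with a small lead-lag effect. arXiv:1601.03614.

Liu, X. and Müller, H.-G. (2004). Functional convex averaging and synchronization for time-warped random curves. *J. Amer. Statist. Assoc.* 99, 687–699.

Škrinjar, O., Bistoquet, A. and Tagare, H. (2008). Symmetric and transitive registration of image sequences. *Int. J. Biomed. Imaging* 2008.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9, 1135–1151.

## Appendix: Proof of theoretical results

### Proof of Theorems 3.1 and 3.2

We treat the two rules together, using Lemmas A.1–A.3, proved below. Write $|\cdot|$ for the Euclidean norm and $|\cdot|_N=N^{-1/2}|\cdot|$. Fix $q\ge7$ with $q(1-3\gamma/2)\ge1$, and write $\|X\|_q=(E|X|^q)^{1/q}$.

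The constant $\tau$ is fixed in Lemma A.2. We then choose $\rho$, $b_0$ and $B$, in this order. Constants $C$ depend only on $H,L,\sigma,\psi,\gamma$. Constants $C_\rho$ may also depend on $\rho$, and constants $C_*$ on both $\rho$ and $b_0$.

*Gaps.* Step $k$ halves each gap and then multiplies it by a factor in $[1-2/d_k,1+2/d_k]$. For small $b_0$, all partial products of these factors lie in $[1/2,2]$. Whatever the data, the gaps during step $k$ therefore lie in $[b_k/R,b_k]$. Their number $J_k$ lies in $[1/b_k,R/b_k]$, and every bandwidth lies in $[h_k,Rh_k]$. The final maps $\phi$ have slopes in $[1/R,R]$, so both rules have bounded slope. Note that $R\le b_k^{-1/40}$.

*Noise levels.* Put $\eta_k=(n_kb_k^\nu)^{-1/2}$ and $\varepsilon_k=(n_kh_k)^{-1/2}$. For large $n$ and $i=k_*-k$, we have $\eta_k\le4(i+1)2^{-\nu i/2}B^{-1/2}$. Since $\nu=(1+\gamma)(1+2H)+2-3\gamma$, substitution gives
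$$\sum_k\eta_k\le CB^{-1/2},\qquad \frac{\varepsilon_k}{s_k}\le C_*\eta_kb_k^{1-3\gamma/2},\qquad \frac{h^{1-H}\varepsilon_k}{\sqrt N}\le C_*\eta_kb_k^2.\tag{6}$$
In particular, $\eta_k\le1$ and $n_kh_k\ge1$ when $B$ is large.

*Good events.* When the records have equally many landmarks $T_j,\tilde T_j$ after step $k$, put $e_{kj}=|g_0(\tilde T_j)-T_j|$. Let $G_0$ be the event that they have equally many initial landmarks and $\max_je_{0j}\le b_0^2$. By Lemma A.1, $P(G_0)\to1$ uniformly. From now on we condition on an outcome of step 0 that belongs to $G_0$.

For corresponding points $c,\tilde c$ in step $k$, put
$$\Delta=|g_0(\tilde c)-c|+|g_0'(\tilde c)\tilde\ell-\ell|+L\tilde\ell^2,\qquad z_0=\{g_0(\tilde c)-c\}/h.\tag{7}$$
Let $G_k$ be the part of $G_{k-1}$ on which the following hold at every such pair.

1. $\Delta\le\rho h_k$.
2. Every feature estimate used in step $k$, in either record, is within $s_k$ of its target in $|\cdot|_N$.
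3. For the seeded rule, the records receive the same templates. Moreover, $U$ and $V$ are within $2s_k$, in $|\cdot|_N$, of the corresponding parts of $Z$.

*Accuracy.* We show by induction that $a_k=\max_j\|e_{kj}1_{G_k}\|_q\le b_k^2$. This holds for $k=0$. The point $c$ is an old landmark or a midpoint, and $\ell$ is half of an old gap or half of the smaller of two adjacent ones. By Taylor's formula, $\Delta$ is at most $Cb_k^2$ plus twice the sum of at most three errors $e_{k-1,j}$. The induction hypothesis gives
$$\|\Delta1_{G_{k-1}}\|_q\le Cb_k^2.\tag{8}$$

Under condition 1 we have $|z_0|\le\Delta/h\le\rho$, and Lemma A.2 gives
$$|\tilde x(0)-x(0)|_N+|\tilde x'(0)-x'(0)|_N\le C\Delta h^{H-1}\le C\rho h^H.\tag{9}$$
On $G_k$, therefore, both rules have $|U-x(0)|_N+|V-x'(0)|_N\le C\rho h^H$. For small $\rho$, it follows that $|V|_N\ge h^H/C$ and that (3) is not truncated in either record. Lemma A.2 and Taylor's formula also give
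$$|\tilde x(0)-x(0)-z_0V|_N\le C\rho\Delta h^{H-1}.$$

Let $\xi,\tilde\xi$ be the estimation errors from the second blocks. The common template $U$ cancels in the difference of the two moves:
$$\tilde z-z=\langle x(0)-\tilde x(0)+\xi-\tilde\xi,\,V\rangle/|V|^2.$$
By (12) below, the new landmark error differs from $h|z_0+\tilde z-z|$ by at most $\Delta/d_k\le\rho\Delta$. Hence, on $G_k$,
$$e_{kj}\le C\rho\Delta+Ch^{1-H}N^{-1/2}\big|\langle\xi-\tilde\xi,V/|V|\rangle\big|.$$
The second blocks are independent of $V$ and of the earlier steps. Lemma A.3, (6) and (8) now yield
$$a_k\le(C\rho+C_*B^{-1/2})\,b_k^2\le b_k^2,$$
when $\rho$ is small and $B$ is large.

*Probability of failure.* We have $b_k^2/h_k\le b_k^{0.3}$. By (8) and Markov's inequality, the probability that $G_{k-1}$ holds and condition 1 fails is at most $C_\rho J_kb_k^{0.3q}\le C_\rho b_k$. By Lemma A.3 and (6), condition 2 fails with probability at most $CJ_k(\varepsilon_k/s_k)^q\le C_*\eta_k$.

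For condition 3, recall that $\gamma=1/4$. By (4), (8), (9) and Lemma A.3, the probability that $G_{k-1}$ and condition 1 hold but the templates differ is at most
$$\frac{C(NJ_k)^{1/2}}{s_k}\big(b_k^2h_k^{H-1}+\varepsilon_k\big)\le C_\rho R^{3/2}b_k^{1/8}+C_*\eta_k.$$
Here we used $(NJ_k)^{1/2}\le CR^{1/2}b_k^{-5/8}$ and $b_k^2/h_k=Rb_k^{3/4}$. Since $P(\chi_N^2>4N)\le e^{-N/2}$, the rest of condition 3 fails with probability at most $2J_ke^{-N/2}\le C_\rho b_k$. Summing over $k$,
$$P(G_{k_*}^c)\le C_\rho b_0^{7/80}+C_*B^{-1/2}\le p/3,$$
when $b_0$ is small and then $B$ is large.

*Conclusion.* The estimate $\hat g$ interpolates the points $(\tilde T_j,T_j)$ linearly. On $[\tilde T_j,\tilde T_{j+1}]$ its error is at most $e_{k_*j}+e_{k_*,j+1}+Lb_{k_*}^2$. Thus
$$E\big[\|\hat g-g_0\|^21_{G_{k_*}}\big]\le CRb_{k_*}^4,\qquad b_{k_*}\le2(B/n)^{1/\nu}.$$
Markov's inequality gives $\mathcal E_n(p)=O(n^{-2/\nu})$. Finally, $2/\nu=4/(5+5H)$ for $\gamma=1/4$, and $2/\nu\uparrow6/(5+10H)$ as $\gamma\uparrow2/3$. $\square$

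**Lemma A.1.** *For every sufficiently small $b_0$, $P(G_0)\to1$ uniformly over $\mathbb M\times\mathbb G$.*

**Proof.** First form the landmarks from the crossing times of $m\in\mathbb M$ itself. If $m$ oscillates by at most $3\kappa$ on an interval of length $\ell$, then (5) with $u=\ell^{1.01}/L$ gives $\ell\le C\kappa^{1/(1.01H)}$. In particular, there are more than two crossing times. Between consecutive landmarks, the oscillation lies in $[\kappa,3\kappa]$. Together with the Hölder condition, this puts every gap between $C^{-1}b_0^{1.012/0.99}$ and $Cb_0^{1.012/1.01}$. For small $b_0$, every gap is therefore in $[3Lb_0/R,\,b_0/(3L)]$.

If $g$ and $g^{-1}$ are increasing and $L$-Lipschitz, the landmarks of $m\circ g$ are the preimages of those of $m$. Both sets of gaps lie strictly inside the range permitted in step 0.

A continuous function has at most countably many local extreme values. For almost every $y_0$, the grid avoids these and the two endpoint values. The function then takes values on both sides of the grid level arbitrarily near each crossing time. Consequently, sufficiently small uniform perturbations preserve the number of crossing times and move them arbitrarily little.

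Now take any sequence $(m_n,g_n)$ in $\mathbb M\times\mathbb G$. By the Arzelà–Ascoli theorem, every subsequence has a further one converging uniformly to some $(m,g)$, with $m\in\mathbb M$ and $g$ as above. Along it, the two binned estimates converge uniformly in probability to $m$ and $m\circ g$, by Chebyshev's inequality and a union bound over the bins. The continuity just proved shows that $P(G_0)\to1$ along this subsequence, which proves the lemma. $\square$

**Lemma A.2.** *There are $\tau$ and $C$, depending only on $H,L,\psi$, such that the following hold at every step if $\rho\le1/4$ and $b_0$ is small enough given $\rho$.*

*(a) $|x'(0)|_N\ge h^H/C$, and $|x'(z)|_N+|x''(z)|_N\le Ch^H$ for $|z|\le1$.*

*(b) With the notation (7), if $\Delta\le\rho h$, then*
$$|\tilde x(0)-x(z_0)|_N+|\tilde x'(0)-x'(z_0)|_N\le C\rho\Delta h^{H-1}.$$

**Proof.** Put $d=d_k$, $f(w)=m(c+hw)$ and $A=(4L)^{1/H}$. We have $\ell\ge b_k^{1.025}$ and $d\ge b_k^{-1/4}$. For small $b_0$, it follows that $\rho d$ is as large as we wish and that $(A+6)h\le(\rho\ell/2)^{1.01}/L$. Hence (5) gives
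$$L^{-1}|I|(uh)^{2H}\le\int_{\{w:\ w,\,w+u\in I\}}\{f(w+u)-f(w)\}^2dw\le L|I|(uh)^{2H}\tag{10}$$
for $0<u\le A+6$ and all intervals $I\subset[-d,d]$ with $|I|\ge\rho d/2$.

Suppose that $\chi_1,\dots,\chi_N$ are supported in $[-3,3]$, have integral zero, and are bounded by $\varepsilon$. We claim that
$$\Big|\Big(\int f(i\tau+y)\chi_i(y)\,dy\Big)_{i\le N}\Big|_N\le C\varepsilon h^H,\tag{11}$$
with $C$ not depending on $\tau\le1$. The square of the $i$th entry is at most $C\varepsilon^2\iint\{f(w)-f(w')\}^2dw\,dw'$, where $w$ and $w'$ range over $i\tau+[-3,3]$. Each point belongs to at most $7/\tau$ of these intervals, and their union has length at most $2N\tau$. Summing over $i$ and using (10) proves (11). Taking the derivatives of $\psi(\cdot-z)$ for $\chi_i$ gives the upper bounds in (a).

For the lower bound, put $F=f*\psi$ and $I=[0,N\tau]$, so that $x_i(z)=F(i\tau+z)$. By (10), $\|f-F\|_{L^2(I)}\le(2L|I|)^{1/2}h^H$, and
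$$4(L|I|)^{1/2}h^H\le\|f(\cdot+A)-f\|_{L^2[0,N\tau-A]}\le A\|F'\|_{L^2(I)}+2\|f-F\|_{L^2(I)}.$$
Therefore
$$\frac1\tau\int_{-\tau}^0|x'(z)|_N^2\,dz=\frac{\|F'\|_{L^2(I)}^2}{|I|}\ge\frac{h^{2H}}{A^2}.$$
The bound on $x''$ now gives $|x'(0)|_N\ge(A^{-1}-C\tau)h^H$. Fixing $\tau$ small proves (a).

For (b), define $r$ on $[-d,d]$ by the first equation below. The other two statements follow from (7):
$$g_0(\tilde c+\tilde hw)=c+h\{z_0+w+r(w)\},\qquad r(0)=0,\qquad|r'|\le\frac{\Delta}{hd}.\tag{12}$$
Thus $|r|+|r'|\le2\rho\Delta/h\le1/2$ on $[-1,\rho d+1]$. In the integral defining $\tilde x_i(0)$, substitute $\bar y=y+z_0+r(i\tau+y)$. The result is the integral of $f(i\tau+\bar y)$ against a kernel supported in $[-3,3]$. This kernel has the same integral as $\psi(\bar y-z_0)$ and differs from it by at most $C\rho\Delta/h$. Apply (11) to the difference. The same argument with $-\psi'$ in place of $\psi$ handles the derivatives. $\square$

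**Lemma A.3.** *Let $\xi$ be the error of $\hat x(0)$ or $\hat x'(0)$ in either record, with $c$ and $h$ fixed and $n_kh\ge1$. For each fixed unit vector $w$,*
$$\|\langle\xi,w\rangle\|_q+\big\||\xi|_N\big\|_q\le C(n_kh)^{-1/2}.$$

**Proof.** The variable $\langle\xi,w\rangle$ is a centred average of $n_k$ copies of $Y\chi(t)$. Here $\chi(t)=h^{-1}\sum_iw_i\psi((t-c)/h-i\tau)$, or the same with $-\psi'$. At most $3/\tau$ terms are nonzero at any point, so $|\chi|\le C/h$ and $\int\chi^2\le C/h$.

Rosenthal's inequality bounds the $q$th absolute moment of a sum of $n$ independent copies of a centred $X$ by $C\{(nEX^2)^{q/2}+nE|X|^q\}$. It gives
$$E|\langle\xi,w\rangle|^q\le C\{(n_kh)^{-q/2}+(n_kh)^{1-q}\},$$
which proves the first bound. The second follows by taking coordinate vectors for $w$ and applying Minkowski's inequality to $|\xi|_N^2$. $\square$

### Proof of Theorem 3.3

From here on, notation is independent of the preceding proofs, and constants $C$ depend only on $H$ and $\sigma$ unless stated otherwise. We fix the seed, obtain bounds that do not depend on it, and average over it at the end.

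*The prior on $m$.* Let $W$ be the centred, stationary, 1-periodic Gaussian process with covariance function
$$\varrho(x)=\sum_{l\in\mathbb Z}\lambda(l)e^{2\pi ilx},\qquad\lambda(l)=(1+|l|)^{-1-2H}.$$
By Lemma A.4, proved below, $P(W\in\mathbb M)\ge0.99$.

*The prior on $g_0$.* Fix a smooth $v$, supported in $(0,1)$, with $0\le v\le1$ and $v=1$ on $[1/4,3/4]$. For $j=1,\dots,J$, put $v_j(t)=v(Jt-j+1)$, and let $I_j$ be the middle third of $[(j-1)/J,j/J]$. Let $\theta$ be uniform on $[-\delta,\delta]^J$ and independent of $W$, where $\delta=c_0J^{-2}$. Let $g_\theta$ be the time-one flow of the vector field $\sum_j\theta_jv_j$.

For a small absolute constant $c_0$, we have $1/2\le g_\theta'\le2$ and $|g_\theta''|\le2$, so $g_\theta\in\mathbb G$. Writing $\partial_j=\partial/\partial\theta_j$, we also have
$$\partial_jg_\theta=v_j\circ g_\theta,\qquad g_\theta(s)=s+\theta_j\quad(s\in I_j).\tag{13}$$

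*The score.* Let $\mathsf F$ be the Fourier multiplier $(1-|l|/M)_+$, and put $W_M=\mathsf FW$. By Fejér's theorem, $W_M\to W$ uniformly. For fixed $n$, the joint law of $(\theta,D,\tilde D)$ with $m=W_M$ therefore converges in total variation to that with $m=W$. So it suffices to prove bounds for $m=W_M$ that hold for all large $M$. The symbol $E_\theta$ denotes expectation over $W$ and the records, given $\theta$.

Let $(e_\alpha)$ be an orthonormal basis of the space $\mathcal T$ of real trigonometric polynomials of degree less than $M$. Define
$$S(f)=\sigma^{-2}\sum_i\epsilon_if(t_i),\qquad\tilde S(f)=\sigma^{-2}\sum_i\tilde\epsilon_if(g_\theta(\tilde t_i)).$$
Given $W$ and $\theta$, these are linear maps from $L^2[0,1]$ to square integrable functions of the respective records, with norms at most $C\sqrt n$.

Let $K\ge J\ge2$. Lemma A.5, proved below, provides functions $r_j$ determined by $W$, and nonrandom operators $\Omega_j$ on $\mathcal T$, with the following properties. Put
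$$Q_j=\sum_{\alpha,\beta}\langle e_\alpha,\Omega_je_\beta\rangle\,\tilde S(e_\alpha)S(e_\beta).$$
Then, for every bounded statistic $a(D,\tilde D)$,
$$\partial_jE_\theta a=E_\theta\big[a\{\tilde S(r_j)+Q_j\}\big],\qquad E_\theta\tilde S(r_j)^2\le CnK^{2-2H}/J.\tag{14}$$
Further, for real $c_j$, and with $\mathrm{sv}_i$ denoting the $i$th largest singular value,
$$\Big\|\sum_jc_j\Omega_j\Big\|_{\rm op}\le CK^{-2H}\max_j|c_j|,\qquad\mathrm{sv}_i(\Omega_j)\le C\max(i,K)^{-2H}.\tag{15}$$

If $a_1(D)$ and $a_2(\tilde D)$ are complex statistics bounded by 1, the vectors $(E_\theta[a_1S(e_\beta)\mid W])_\beta$ and $(E_\theta[a_2\tilde S(e_\alpha)\mid W])_\alpha$ have norms at most $C\sqrt n$. The records are independent given $W$ and $\theta$, so (15) yields
$$\Big|E_\theta\Big[a_1(D)a_2(\tilde D)\sum_jc_jQ_j\Big]\Big|\le CnK^{-2H}\max_j|c_j|.\tag{16}$$

*A statistic built from the clocks.* Put $\vartheta=\theta/(\delta\sqrt J)$, so that $|\vartheta|\le1$. Define
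$$\Phi_j(D)=\frac{3\sqrt J}{\Lambda\delta}\int_{I_j}\phi_D,\qquad X=\Phi(\tilde D)-\Phi(D).$$
With $\zeta$ uniform on $\{-1,1\}^J$, let
$$A_j(X)=\sin X_j\prod_{l\ne j}\cos X_l=-i\,E_\zeta\big[\zeta_je^{i\langle\zeta,X\rangle}\big].$$
Bessel's inequality for the orthonormal variables $\zeta_j$ shows that $|A(X)|\le1$ and that $A$ is 1-Lipschitz.

By (2), $\phi_{\tilde D}=\phi_D\circ\hat g$. Let $X^0$ be obtained from $X$ by replacing $\hat g$ with $g_\theta$. By (13), $X_j^0=w_j\vartheta_j$ with $\Lambda^{-2}\le w_j\le1$. The Cauchy–Schwarz inequality gives $|X-X^0|\le\sqrt3\,\|\hat g-g_\theta\|/\delta$.

Since $|X^0|\le1$, each product of cosines in $A(X^0)$ is at least $1/2$. Also $\sin x/x\ge5/6$ for $|x|\le1$. Hence $\langle\vartheta,A(X^0)\rangle\ge|\vartheta|^2/(3\Lambda^2)$. Writing $A=A(X)$, we conclude that
$$|\vartheta|^2\ge\frac14\ \text{ and }\ \|\hat g-g_\theta\|\le\frac{\delta}{48\Lambda^2}\quad\Longrightarrow\quad\langle\vartheta,A\rangle\ge\frac1{24\Lambda^2}.\tag{17}$$

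*Its second moment.* We integrate by parts in the prior, as in the van Trees inequality (Gill and Levit, 1995). With $u_j=(\delta^2-\theta_j^2)/2$, we have $E[\theta_jf(\theta)]=E[u_j\partial_jf(\theta)]$. Apply this to $f=\sum_l\vartheta_lE_\theta[A_jA_l]$, use (14), and sum over $j$. This gives
$$E\langle\vartheta,A\rangle^2=\frac1{\delta^2J}E\sum_ju_jA_j^2+\frac1{\delta\sqrt J}E\Big[\langle\vartheta,A\rangle\sum_ju_jA_j\{\tilde S(r_j)+Q_j\}\Big].$$
The first term is at most $1/J$. By the Cauchy–Schwarz inequality and (14), the terms $\tilde S(r_j)$ contribute at most $C\delta J^{-1/2}\sqrt nK^{1-H}$.

For the remaining terms, let $\zeta'$ be an independent copy of $\zeta$. Then
$$\langle\vartheta,A\rangle\sum_ju_jA_jQ_j=-E_{\zeta,\zeta'}\Big[\langle\vartheta,\zeta'\rangle\,e^{-i\langle\zeta+\zeta',\Phi(D)\rangle}e^{i\langle\zeta+\zeta',\Phi(\tilde D)\rangle}\sum_ju_j\zeta_jQ_j\Big].$$
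This factorization over the two records is what transitivity provides. Apply (16) for fixed $\theta,\zeta,\zeta'$, and use $E_{\zeta'}|\langle\vartheta,\zeta'\rangle|\le1$. Altogether,
$$E\langle\vartheta,A\rangle^2\le J^{-1}+CJ^{-5/2}\big(\sqrt nK^{1-H}+nK^{-2H}\big).$$

Choose $K=\lceil n^{1/(2+2H)}\rceil$ and $J=\lceil Bn^{2/(5+5H)}\rceil$, where $B$ is a constant. Then $J\le K$ for large $n$, and the bound is at most $o(1)+CB^{-5/2}$. Since $|\vartheta|^2\to1/3$ in probability, (17) implies
$$P\{\|\hat g-g_\theta\|\le\delta/(48\Lambda^2)\}\le o(1)+C\Lambda^4B^{-5/2}.$$
This bound passes to $m=W$. If $\mathcal E_n(p)<\delta/(48\Lambda^2)$, the left side would then be at least $0.99(1-p)$, which is impossible for large $B$ and $n$. As $\delta=c_0J^{-2}$, the theorem follows. $\square$

**Lemma A.4.** *Let $W^*$ be an independent copy of $W$, and let $g_1(t)=t+t(1-t)/2$. There is $L_0\ge2$, depending only on $H$, such that for $L\ge L_0$, with probability at least $0.99$, all the functions*
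$$X_\omega=(\cos\omega)\,W\circ g+(\sin\omega)\,W^*,\qquad0\le\omega\le\pi/2,\quad g\in\{\mathrm{id},g_1\},$$
*belong to $\mathbb M$.*

**Proof.** For $0<|x|\le1/2$, we have $\varrho(0)-\varrho(x)\asymp|x|^{2H}$ and $|\varrho''(x)|\le C|x|^{2H-2}$. The first estimate follows by splitting the series at $|l|=1/|x|$. For the second, two summations by parts bound the contribution of a smooth dyadic block at frequency $2^r$ by $C2^{r(2-2H)}(1+2^r|x|)^{-2}$, and we sum over $r$. Kolmogorov's criterion shows that $W$ is almost surely Hölder continuous of order $0.99H$.

For small $u$, the increments $X_\omega(t+u)-X_\omega(t)$ have variances of order $u^{2H}$. The covariance of those at $t$ and $s$ is bounded in absolute value by
$$Cu^{2H}\min\{1,(u/x)^{2-2H}\}\le Cu^{2H}(u/x)^{1-H},\qquad x=\operatorname{dist}(t-s,\mathbb Z).$$
Let $u\le2\ell^{1.01}$. The covariance operator $\Gamma$ of the increments on $L^2[a,a+\ell-u]$ has trace of order $\ell u^{2H}$. By Schur's test, its norm is at most $C\ell u^{2H}(u/\ell)^{1-H}$.

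By Bernstein's inequality for weighted chi-squared sums, the integral in (5) differs from $\operatorname{tr}\Gamma$ by more than $\frac12\operatorname{tr}\Gamma$ with probability at most
$$2\exp(-c\operatorname{tr}\Gamma/\|\Gamma\|_{\rm op})\le2\exp(-cu^{-c'}),\qquad c'>0.$$
For $2^{-r-1}\le u\le2^{-r}$, apply this on a grid of mesh $2^{-Cr}$ in $(\omega,a,\ell,u)$. If $C$ is large, Hölder continuity shows that rounding to the grid changes the integral by $o(u^{1+2H})$. By the Borel–Cantelli lemma, almost surely (5) holds with fixed constants for all sufficiently small $u$, simultaneously in $\omega,a,\ell$.

Condition (5) concerns only $u\le1/L$, and $\mathbb M$ increases with $L$. The probability in the lemma therefore tends to 1 as $L\to\infty$. $\square$

**Lemma A.5.** *For $K\ge J\ge2$ and all sufficiently large $M$, there are $r_j$ and $\Omega_j$ satisfying (14) and (15).*

**Proof.** Let $\Sigma$ be the covariance operator of $W$, with multiplier $\lambda(l)$. Let $\Pi$ have multiplier $2\pi i\,\varpi(l)$, where
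$$\varpi(l)=l\,\bar\lambda(l),\qquad\bar\lambda(l)=\lambda(\max(|l|,K)).$$
The operator $\Pi$ is real and antisymmetric. Treating $v_j$ as a multiplication operator, put
$$O_j=\tfrac12(v_j\Pi+\Pi v_j),\qquad\Omega_j=\mathsf FO_j\mathsf F,\qquad V_j=\mathsf FO_j\Sigma^{-1}W,\qquad r_j=v_jW_M'-V_j.$$
The operator $\mathsf FO_j\Sigma^{-1}$ is bounded on $L^2$, because $\mathsf F$ has finite rank and $O_j$ maps $\mathcal T$ into smooth periodic functions. Thus $(V_j,W_M)$ is a Gaussian vector in $\mathcal T^2$, and
$$\operatorname{Cov}\big(\langle V_j,e_\alpha\rangle,\langle W_M,e_\beta\rangle\big)=\langle e_\alpha,\Omega_je_\beta\rangle.$$
The operator $\Omega_j$ is antisymmetric.

*Proof of (15).* We have $|\varpi(l)|\le\max(|l|,K)^{-2H}$. The first bound follows because the $v_j$ have disjoint supports. The second follows from $\mathrm{sv}_{2i-1}(O_j)\le\mathrm{sv}_i(\Pi)$.

*The identity in (14).* For $\mu,\tilde\mu\in\mathcal T$, let $G(\mu,\tilde\mu)$ be the expectation of $a$ under $P_\mu\otimes P_{\tilde\mu\circ g_\theta}$. Since the errors are Gaussian, $G$ is smooth with bounded derivatives. Write $\nabla_\beta$ and $\tilde\nabla_\alpha$ for coordinate derivatives in its two arguments. Differentiating the likelihood and using (13),
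$$\partial_jE_\theta a=E_\theta[a\tilde S(v_jW_M')]=E_\theta[a\tilde S(r_j)]+\sum_\alpha E\big[\langle V_j,e_\alpha\rangle\tilde\nabla_\alpha G(W_M,W_M)\big].$$
For jointly Gaussian centred $(V,U)$, integration by parts gives $E[Vf(U)]=\sum_\beta\operatorname{Cov}(V,U_\beta)E\nabla_\beta f(U)$ (Stein, 1981). The last sum therefore equals
$$\sum_{\alpha,\beta}\langle e_\alpha,\Omega_je_\beta\rangle\,E\big[(\nabla_\beta+\tilde\nabla_\beta)\tilde\nabla_\alpha G(W_M,W_M)\big].$$
The terms $\tilde\nabla_\beta\tilde\nabla_\alpha G$ cancel by antisymmetry. The others give $E_\theta[aQ_j]$, because $\nabla_\beta\tilde\nabla_\alpha G(W_M,W_M)=E_\theta[aS(e_\beta)\tilde S(e_\alpha)\mid W]$.

*The bound in (14).* It suffices to show $E\|r_j\|^2\le CK^{2-2H}/J$. Write $\partial=d/dt$, and use square brackets for commutators. Then $r_j=(B_1+B_2+B_3)W$, where
$$B_1=[v_j,\mathsf F]\partial,\qquad B_2=\mathsf Fv_j(\partial-\Pi\Sigma^{-1}),\qquad B_3=-\tfrac12\mathsf F[\Pi,v_j]\Sigma^{-1}.$$
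Hence $E\|r_j\|^2\le3(\beta_1+\beta_2+\beta_3)$, with $\beta_k=\sum_l\lambda(l)\|B_ke^{2\pi il\cdot}\|^2$.

The multiplier of $\mathsf F$ is $1/M$-Lipschitz and vanishes for $|l|\ge M$. As $v_j$ is smooth,
$$\beta_1\le C\sum_r|\hat v_j(r)|^2(r/M)^2(M+|r|)^{2-2H}\longrightarrow0\qquad(M\to\infty).$$

The multiplier of $\partial-\Pi\Sigma^{-1}$ has modulus at most $2\pi|l|$ and vanishes for $|l|\ge K$. Since $\|v_j\|^2\le1/J$, we get $\beta_2\le CK^{2-2H}/J$.

Finally,
$$\beta_3\le C\sum_r|\hat v_j(r)|^2\sum_l\frac{|\varpi(l+r)-\varpi(l)|^2}{\lambda(l)}.$$
If $\max(|l|,K)\ge2|r|$, the mean value inequality gives $|\varpi(l+r)-\varpi(l)|\le C|r|\bar\lambda(l)$. These $l$ contribute at most $Cr^2\sum_l\bar\lambda(l)\le Cr^2K^{-2H}$ to the inner sum.

Other $l$ occur only if $2|r|>K$, and they satisfy $|l|<2|r|$. Since $|\varpi|\le K^{-2H}$, they contribute at most $CK^{-4H}|r|^{2+2H}\le CK^{-2-2H}r^4$. Now $\|v_j'\|^2\le CJ$, $\|v_j''\|^2\le CJ^3$ and $J\le K$, so
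$$\beta_3\le C\big(JK^{-2H}+J^3K^{-2-2H}\big)\le CK^{2-2H}/J.\qquad\square$$

### Proof of Theorem 3.4

Use the same priors, and fix the seed and a point $s\in I_j$. By (2),
$$a(D,\tilde D):=1\{\hat g(s)>s\}=1\{\phi_{\tilde D}(s)>\phi_D(s)\}.$$
Given $W$ and $\theta$, let $\mathcal A$ be the integral operator with kernel $a$ between the $L^2$ spaces of the two records. We claim that $\mathrm{sv}_i(\mathcal A)\le C/i$.

Cut the real line at the quantiles of $\phi_D(s)$ of orders $1/r,\dots,(r-1)/r$. This produces fewer than $2r$ pieces, each a single point or an open interval of probability at most $1/r$. The kernel is constant on each product of two pieces, except on the product of an open interval with itself. These exceptional sets have total probability at most $1/r$.

Thus $\mathcal A$ is within Hilbert–Schmidt distance $r^{-1/2}$ of an operator of rank at most $2r$. It follows that
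$$r\,\mathrm{sv}_{3r}(\mathcal A)^2\le\sum_{i>2r}\mathrm{sv}_i(\mathcal A)^2\le1/r.$$
Together with $\|\mathcal A\|_{\rm op}\le1$, this proves the claim.

The matrix $\Gamma_{\alpha\beta}=E_\theta[a\tilde S(e_\alpha)S(e_\beta)\mid W]$ represents $\tilde S^*\mathcal AS$ on $\mathcal T$, so $\mathrm{sv}_i(\Gamma)\le Cn/i$. Von Neumann's trace inequality and (15) give
$$|E_\theta[aQ_j\mid W]|\le\sum_i\mathrm{sv}_i(\Gamma)\,\mathrm{sv}_i(\Omega_j)\le CnK^{-2H}\log K.$$
By (14),
$$|\partial_jE_\theta a|\le C\big\{(n/J)^{1/2}K^{1-H}+nK^{-2H}\log K\big\}.$$

Take $J=\lceil(n\log^2n)^{1/(2+3H)}\rceil$ and $K=\lceil(nJ)^{1/(2+2H)}\rceil$. Then $J\le K$ for large $n$, and
$$\delta\,|\partial_jE_\theta a|\le C(nJ^{-2-3H})^{1/(1+H)}\log n\longrightarrow0.$$
So $P_\theta\{\hat g(s)>s\}$ changes by $o(1)$ as $\theta_j$ ranges over $[-\delta,\delta]$, uniformly in $s$, $j$, the other coordinates, the seed and large $M$. By (13),
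$$P\{|\hat g(s)-g_\theta(s)|\ge\delta/2\}\ge P\{\theta_j\ge\delta/2,\ \hat g(s)\le s\}+P\{\theta_j\le-\delta/2,\ \hat g(s)>s\}\ge\tfrac14-o(1).$$

The intervals $I_j$ have total length $1/3$. The set on which the error is at least $\delta/2$ therefore has expected length at least $1/12-o(1)$. For large $n$, its length exceeds $1/25$ with probability at least $1/25$, and then $\|\hat g-g_\theta\|>\delta/10$.

Pass to $m=W$ and remove the event $W\notin\mathbb M$. Some $(m,g_0)\in\mathbb M\times\mathbb G$ then has $P(\|\hat g-g_0\|>\delta/10)>1/50$. Hence $\mathcal E_n(1/50)\ge\delta/10$, as required. $\square$

### Proof of Theorem 3.5

Let $\|\cdot\|$ now denote either norm, and put $\Lambda=1$ in the case of the supremum norm. By (2),
$$\phi_D^{-1}-\phi_{\tilde D}^{-1}=(\hat g-\mathrm{id})\circ\phi_{\tilde D}^{-1}.$$
So $\|\phi_D^{-1}-\phi_{\tilde D}^{-1}\|$ is within a factor $\Lambda$ of $\|\hat g-\mathrm{id}\|$.

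Fix a realization for which the conclusion of Lemma A.4 holds. The two arcs in that lemma form a path in $\mathbb M$, of finite $L^2$ length, from $W$ through $W^*$ to $W\circ g_1$. The Kullback–Leibler divergence between $P_\mu$ and $P_{\bar\mu}$ is $n\int(\mu-\bar\mu)^2/(2\sigma^2)$. By Pinsker's inequality, there is therefore a chain $m_0=W,\dots,m_r=W\circ g_1$ in $\mathbb M$, with $r=O(\sqrt n)$, whose consecutive laws are within total variation distance $1/2$.

Let $\delta>\mathcal E_n(1/5)$. Apply the guarantee to $(m_i,\mathrm{id})$, and fix one of the two records by Fubini's theorem. Since there is no seed, this gives a nonrandom function $f_i$ with
$$P_{m_i}\{\|\phi_D^{-1}-f_i\|\le\Lambda\delta\}\ge4/5.$$
The events for $i$ and $i+1$ must intersect, so $\|f_i-f_{i+1}\|\le2\Lambda\delta$.

Now take $(m,g_0)=(m_0,g_1)$. The three events
$$\|\phi_D^{-1}-f_0\|\le\Lambda\delta,\qquad\|\phi_{\tilde D}^{-1}-f_r\|\le\Lambda\delta,\qquad\|\hat g-g_1\|\le\delta$$
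each have probability at least $4/5$, and so they intersect. Consequently,
$$\Lambda^{-1}\big(\|g_1-\mathrm{id}\|-\delta\big)\le2\Lambda\delta(r+1).$$
This gives $\delta\ge cn^{-1/2}$. $\square$
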